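\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\etau}{\eta_{\mathrm u}}
\newcommand{\etap}{\eta_{\mathrm p}}
\newcommand{\etaa}{\eta_{\mathrm a}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Convergence to Local Minimizers\\ in Supervised Multi-Trial Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the supervised independent component analysis algorithm of Mehta et al.\ without assumptions on its trajectory. The full batch iterates have finite length from every initialization, even for the unsmoothed Laplace likelihood, whose auxiliary weights diverge. For data in general position and almost every initialization, the limit is stationary and is not a strict saddle. For the Laplace, log-cosh and Student likelihoods, almost every data set of sufficient size, and a small supervision weight, the limit is a strict local minimizer and convergence is linear. These results also cover classical auxiliary-function ICA. For smooth likelihoods, we further prove almost sure stability and a stationarity rate for the mini-batch algorithm.
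\end{abstract}

\section{Introduction}

Independent component analysis (ICA) looks for an invertible matrix $W\in\R^{C\times C}$ that turns a multichannel signal into independent sources. In the setting of \citet{mehta}, one observes trials $Z_1,\dots,Z_N\in\R^{C\times T}$, each with $M\le C$ labels $y_{i,m}$, and the $m$-th source should predict the $m$-th label. Write $z_1,\dots,z_n$ for the $n=NT$ columns of all trials, $w_c$ for the rows of $W$, and $\theta=(\theta_1,\dots,\theta_M)\in\R^d$ for the prediction parameters. The problem is to minimize, over $x=(W,\theta)\in\cX:=\mathrm{GL}_C(\R)\times\R^d$,
\begin{equation}\label{eq:obj}
\Phi(x)=L(W)+\frac1n\sum_{c,j}g(w_c\cdot z_j)+S(x),\qquad
S(x)=\frac\lambda N\sum_{i,m}\ell_m(Z_i^\top w_m,y_{i,m},\theta_m)+\frac\mu2|\theta|^2 .
\end{equation}
Here $L(W)=-\log|\det W|$, the function $g$ is a negative log-density, $\lambda\ge0$, $\mu>0$, and the losses $\ell_m$ are bounded below. Euclidean and Frobenius norms are written $|\cdot|$.

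The MultiICA algorithm of \citet{mehta} majorizes $g$ by weighted squares and updates $W$ one row at a time. Their main result (Prop.~3) states that a sequence of subgradients of a variational objective tends to zero. It concerns a full batch variant with a damped weight update, and it needs three hypotheses (their Asms.~3--5): bounded iterates and weights, a trajectory that keeps away from singular matrices, and a smooth variational penalty. It does not show that the iterates converge, gives no rate, and does not distinguish minimizers from saddles.

\paragraph{Contributions}
We first remove those three hypotheses (Lemma~\ref{lem:descent}). We then turn to the undamped algorithm. Its iterates converge, and from almost every start their limit is stationary and is not a strict saddle (Theorem~\ref{thm:main}). Generically, they converge linearly to a strict local minimizer (Theorem~\ref{thm:generic}). Finally, we give a guarantee for the mini-batch algorithm, which was left unanalyzed (Theorem~\ref{thm:sto}). Our assumptions concern only the likelihood, the losses, the data and the step sizes.

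The Laplace likelihood $g(r)=|r|$ is the hard case. Its weights diverge along almost every run, the update map is not differentiable at the limit, and some fixed points are not stationary. We use the structure of the determinant twice. Varying the \emph{other} rows shows that each row update is a local diffeomorphism almost everywhere, for every admissible step size. Linearity of the determinant in each row then rules out degenerate second-order stationary points for generic data.

\paragraph{Related Work}
The row update goes back to auxiliary-function ICA \citep{ono} and to \citet{ablin}, who establish descent. \citet{cosserat} prove convergence of a proximal method for Gaussian independent vector analysis, which has no divergent sample weights. For non-convex reweighted least squares, \citet{zhang} analyze a smoothed objective and assume bounded iterates. \citet{bai} prove saddle avoidance for damped reweighted methods with coordinate-wise penalties. Their least squares result uses a condition that makes the iteration $C^1$, which fails here.

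Several of our tools come from elsewhere. Finite length follows the Kurdyka--\L ojasiewicz (KL) method \citep{attouch}, applied after a change of variables, as \citet{chen} do for Bregman proximal methods. Repulsion from non-stationary kinks is the argument of \citet{kuhn} for Weiszfeld's algorithm; see \citet{beck} for the history of the exceptional starting points. Our saddle analysis follows the strategy of \citet{lee}, including their treatment of block updates. The non-smooth notion of saddle and the use of linear perturbations follow \citet{davis22}, and \citet{cheridito} treat non-invertible maps. \citet{musat} use analyticity in the step size to show that null sets have null preimages for almost every step size. We use analyticity in a different variable and exclude no step size. The stochastic theory of \citet{davis19} requires weak convexity, which $L$ lacks.

\section{Methods}

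\paragraph{Variational Objective}
We call $r_{cj}(x)=w_c\cdot z_j$ the \emph{outputs}. They are linear in $x$, with gradients denoted $e_{cj}$.

\begin{assumption}[Likelihood]\label{a:g}
The function $g$ is even, continuous, and $C^1$ on $(0,\infty)$, with $g(r)=O(|r|^p)$ near $0$ for some $p>0$. The weight $u(r)=g'(r)/r$ is positive and non-increasing on $(0,\infty)$. We set $u(0)=u(0+)\in(0,\infty]$.
\end{assumption}

Examples are the Laplace, Huber, log-cosh and Student likelihoods, and $|r|^p$ for $0<p\le2$. Since $g(\sqrt{\,\cdot\,})$ is concave,
\begin{equation}\label{eq:major}
g(s)\le g(r)+\tfrac12u(r)(s^2-r^2)\qquad\text{whenever }u(r)<\infty .
\end{equation}
With the closed convex function $f(v)=\sup_r\{g(r)-vr^2/2\}$, the variational objective is
\[
\Psi(x,U)=L(W)+\frac1n\sum_{c,j}\Big[\tfrac12U_{cj}r_{cj}(x)^2+f(U_{cj})\Big]+S(x)\ \ge\ \Phi(x).
\]
Integrability of $e^{-g}$ forces $f(0)=\sup g=\infty$. Thus Asm.~5 of \citet{mehta}, that $f'$ is Lipschitz on $[0,\infty)$, cannot hold as stated.

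\begin{assumption}[Data]\label{a:data}
The fraction $\beta=\min_{w\ne0}\frac1n\#\{j:w\cdot z_j\ne0\}$ is positive, and $\liminf_{r\to\infty}g(r)/\log r>1/\beta$.
\end{assumption}

If $g$ grows like a power, this only says that the samples span $\R^C$. The threshold cannot be lowered: if $\limsup g(r)/\log r<1/\beta$ and $\lambda=0$, scaling a row that attains $\beta$ sends $\Phi$ to $-\infty$. The data are in \emph{general position} if $n\ge C$ and any $C$ samples are linearly independent. This holds almost surely when $n\ge C$ and the samples have a joint density.

\begin{assumption}[Supervision]\label{a:S}
The gradient $\nabla S$ is locally Lipschitz. Moreover, $\nabla_\theta S$ is $L_{\rm p}$-Lipschitz in $\theta$, each $\nabla_{w_c}S$ is $L_{\rm u}$-Lipschitz in $w_c$, and the step sizes satisfy $\etap L_{\rm p}<1$ and $\etau L_{\rm u}<1$.
\end{assumption}

\paragraph{Model Parameters and Unmixing Matrix Update}
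One iteration is $x^{k+1}=\cT(x^k)$, with $\cT=\cT_C\circ\dots\circ\cT_1\circ\cT_0$. The map $\cT_0$ replaces $\theta$ by $\theta-\etap\nabla_\theta S(x)$. For $c\ge1$, put
\[
a_c=W^{-1}e_c,\qquad A_c=\frac1n\sum_ju(r_{cj}(x))\,z_jz_j^\top ,
\]
where $e_c$ is a standard basis vector. Replacing row $c$ by $w$ multiplies $\det W$ by $a_c\cdot w$. The map $\cT_c$ replaces that row by the unique minimizer, over $a_c\cdot w>0$, of
\begin{equation}\label{eq:Q}
Q_c(w)=-\log(a_c\cdot w)+\tfrac12w^\top A_cw+\nabla_{w_c}S(x)\cdot w+\frac{|w-w_c|^2}{2\etau}.
\end{equation}
An infinite weight is read as the constraint $w\cdot z_j=0$. This is the step that \citet[Prop.~1]{mehta} solve in closed form, with constants normalized to match \eqref{eq:obj}. Note that $A_c$ and $\nabla_{w_c}S$ depend only on $(w_c,\theta)$.

When $\lambda=0$ and $u$ is strictly decreasing, we also allow $\etau=\infty$. This gives the real-valued auxiliary-function algorithm of \citet{ono}.

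The \emph{damped variant} analyzed by \citet{mehta} has $\etau<\infty$ and uses in $A_c$ the weights $U^{k+1}=\arg\min_U\{\Psi(x^k,U)+|U-U^k|^2/(2\etaa)\}$.

\paragraph{Convergence Analysis}
Our first result recovers their conclusion without their Asms.~3--5. Here $\partial$ is the Fr\'echet subdifferential.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{a:g}--\ref{a:S}, the sublevel sets of $\Phi$ are compact subsets of $\cX$, and no $\cT_c$ increases $\Phi$. The damped variant satisfies $\sum_{k\ge2}\operatorname{dist}(0,\partial\Psi(x^k,U^k))^2<\infty$.
\end{lemma}

To go further we add a standard tameness condition.

\begin{assumption}[Definability]\label{a:def}
The functions $g$ and $\ell_m(\cdot,y_{i,m},\cdot)$ are definable in one o-minimal expansion of the real field that contains $\exp$.
\end{assumption}

This covers functions built piecewise, with finitely many pieces, from arithmetic, $\exp$ and $\log$. In particular it covers all likelihoods above. It implies that $\kappa=g'(0+)\in[0,\infty]$ exists.

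Let $\cA=\cA(x)$ be the set of $(c,j)$ with $u(r_{cj}(x))=\infty$. It is empty if $u(0)<\infty$, and otherwise indexes the zero outputs. Let $\Phi_\cA$ be $\Phi$ with those terms deleted, and let $\cV=\cV(x)=\{h:r_{cj}(h)=0\text{ on }\cA\}$. We call $x$ \emph{stationary} if
\begin{equation}\label{eq:stat}
\nabla\Phi_\cA(x)+\frac1n\sum_{(c,j)\in\cA}\xi_{cj}e_{cj}=0\qquad\text{for some real multipliers with }|\xi_{cj}|\le\kappa .
\end{equation}
This implies $0\in\partial\Phi(x)$. In general position, a nonzero row annihilates at most $C-1$ samples. The vectors $(e_{cj})_\cA$ are then independent, and the multipliers are unique.

Call $x$ \emph{regular} if $u$ is $C^1$ near each output not indexed by $\cA$, and if $\kappa>0$ whenever $\cA\neq\emptyset$. Every point is regular for the Laplace, log-cosh and Student likelihoods. For Huber, only points with an output equal to $\pm1$ are excluded. For $C^2$ losses and a regular stationary point, let $H$ be the Hessian of $\Phi_\cA$ restricted to $\cV$. The point is \emph{second-order stationary} if $H\succeq0$, and a \emph{strict saddle} otherwise. It is a \emph{nondegenerate minimizer} if $H\succ0$ and all $|\xi_{cj}|<\kappa$.

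\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:g}--\ref{a:def} hold.
\begin{enumerate}
\item[(a)] For every $x^0\in\cX$, we have $\sum_k|x^{k+1}-x^k|<\infty$ and $x^k\to x^\star\in\cX$. If the weights stay bounded, as they do when $u(0)<\infty$, then $x^\star$ is stationary and $\sum_k|\nabla\Phi(x^k)|<\infty$.
\end{enumerate}
Suppose also that the losses are $C^2$ and the data are in general position.
\begin{enumerate}
\item[(b)] For Lebesgue-almost every $x^0$, the limit is stationary and is not a strict saddle.
\item[(c)] If the limit is a nondegenerate minimizer, it is a strict local minimizer of $\Phi$, and $|x^k-x^\star|=O(\varrho^k)$ for some $\varrho<1$.
\end{enumerate}
\end{theorem}

The next theorem shows that the hypothesis of (c) holds generically.

\begin{theorem}\label{thm:generic}
Work under all the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Let $g(r)=|r|$. Alternatively, let $g$ be analytic on $\R$ with $u$ non-constant, and let $n\ge2C^2$. For almost every $(z_1,\dots,z_n)$ and every compact $\mathcal K\subset\cX$, there is $\lambda_0>0$ with the following property. For all $\lambda\in[0,\lambda_0]$, all admissible step sizes, and almost every $x^0\in\mathcal K$, the iterates converge linearly to a strict local minimizer.
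\item[(ii)] Let $g$ be the Laplace, Huber or log-cosh likelihood, and let $\lambda\ge0$ be arbitrary. Replace $S(x)$ by $S(x)-v\cdot x$. For almost every sufficiently small $v$ and almost every $x^0\in\cX$, the iterates converge linearly to a strict local minimizer of the perturbed objective.
\end{enumerate}
\end{theorem}

For $\lambda=0$, part (i) applies to almost every $x^0\in\cX$. Lemma~\ref{lem:descent} is proved in Appendix~\ref{app:descent}, and the two theorems in Appendices~\ref{app:stat} and~\ref{app:min}.

The global constants in Assumption~\ref{a:S} are not essential for $C^2$ losses. Given a compact set of starts, shift the losses to be non-negative and multiply them by a definable $C^2$ cutoff equal to one on a large ball. The bound \eqref{eq:coercive} below does not depend on the cutoff, so the iterates never leave that ball. Theorem~\ref{thm:main} therefore holds for those starts and all sufficiently small step sizes.

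\paragraph{Full Batch and Stochastic Variants}
The mini-batch algorithm of \citet{mehta} draws fresh uniform subsets of trials and time points at each iteration. It replaces the data sums in $A_c$ and $\nabla S$ by the corresponding unbiased estimates. We take deterministic steps $\etau=\etap=\eta_k$ and allow any batch sizes.

\begin{theorem}\label{thm:sto}
Let Assumptions~\ref{a:g} and~\ref{a:data} hold, with $u(0)<\infty$ and $g'$ bounded and Lipschitz. Suppose that each $\nabla_{\theta}\ell_m$ is bounded, and that $\nabla\ell_m$ is bounded and Lipschitz on every set where $\theta_m$ is bounded. Given $x^0$, there are $\bar\eta,K>0$ such that steps $\eta_k\le\bar\eta$ give, for every $t$,
\[
\sum_{k<t}\eta_k\,\E\min\{1,|\nabla\Phi(x^k)|^2\}\le2\big(\Phi(x^0)-\min\Phi\big)+K\sum_{k<t}\eta_k^2 .
\]
If also $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then almost surely the iterates stay in a compact subset of $\cX$ and $\nabla\Phi(x^k)\to0$.
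\end{theorem}

This covers the Huber, log-cosh and Student likelihoods. The choice $\eta_k=\bar\eta/\sqrt t$ gives the rate $O(t^{-1/2})$. The proof is in Appendix~\ref{app:sto}.

\section{Examples}

Throughout this section, $g(r)=|r|$ and $\lambda=0$.

\paragraph{Effect of Initialization}
The word ``almost'' cannot be removed from Theorem~\ref{thm:main}(b). Take the samples $(1,0)$, $(0,1)$, $(3,3)$, with $W=\frac34I$ and $\theta=0$. The equation in \eqref{eq:stat} holds with $\xi_{12}=\xi_{21}=-3$. This point is therefore fixed by $\cT$, but it is not stationary.

\paragraph{Effect of the Step Size}
For almost every data set and start, Appendix~\ref{app:min} shows that each limiting row annihilates exactly $C-1$ samples. Hence $C(C-1)$ weights diverge, and an analysis that assumes bounded weights misses almost every run when $C\ge2$. In Lemma~\ref{lem:local}, the eigenvalues that govern the local rate are
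\[
|\xi_{cj}|,\qquad 1-\frac1{2+|w_c^\star|^2/\etau},\qquad 1-\etap\mu .
\]
The middle value uses $\frac1n\sum_j|r_{cj}(x^\star)|=1$, which follows from \eqref{eq:stat}. It shows how the proximity term slows convergence when $W^\star$ has long rows.

\section{Conclusion}

We proved that MultiICA converges, generically at a linear rate to a strict local minimizer, without damping, smoothing, or assumptions on its trajectory. We do not claim global optimality, and the threshold $\lambda_0$ is not explicit. Our analysis leaves open stationarity for the Laplace likelihood on data outside general position, the mini-batch Laplace algorithm, and adaptive updates of $\theta$.

\appendix

\section{Descent Guarantees}\label{app:descent}

The letters $K$ and $\gamma$ denote positive constants that may change between lines but do not depend on $k$. Write $\Delta^k=x^{k+1}-x^k$ and $r^k_{cj}=r_{cj}(x^k)$. The step $\Delta^k$ lies in $\cV(x^k)$, on which we use the norm
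\[
\|h\|_k^2=|h|^2+\frac1n\sum_{(c,j)\notin\cA(x^k)}u(r_{cj}^k)\,r_{cj}(h)^2 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
\emph{Compactness.} The $(\beta n)$-th largest of the numbers $|w\cdot z_j|$ is continuous and positive on the unit sphere, hence at least some $\delta>0$. By Assumption~\ref{a:data}, there is $\epsilon>0$ with
$\frac1n\sum_jg(w\cdot z_j)\ge\beta g(\delta|w|)\ge(1+\epsilon)\log_+|w|-K$.
Hadamard's inequality gives $L(W)\ge-\sum_c\log|w_c|$. Therefore
\begin{equation}\label{eq:coercive}
\Phi(x)\ge\epsilon\sum_c\log_+|w_c|+\frac\mu2|\theta|^2-K,\qquad\Phi(x)\ge L(W)-K .
\end{equation}
Sublevel sets are thus bounded, with $|\det W|$ bounded away from zero. By continuity they are compact.

\emph{Descent.} The step $\cT_0$ lowers $\Phi$ by at least $|\Delta_\theta^k|^2/(2\etap)$. For a row step $w_c^+=w_c+h_c$, inequality \eqref{eq:major}, the bound $L_{\rm u}\le1/\etau$, and convexity of $-\log$ give
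\[
\Phi(x)-\Phi(\cT_cx)\ge Q_c(w_c)-Q_c(w_c^+)\ge\frac{|h_c|^2}{2\etau}+\frac12h_c^\top A_ch_c .
\]
Terms with infinite weight vanish and are omitted. All iterates, including those inside a sweep, therefore stay in one compact set. On that set the weights are bounded below. Since the samples span, $h_c^\top A_ch_c\ge\gamma|h_c|^2$. Consequently, even if $\etau=\infty$,
\begin{equation}\label{eq:decrease}
\Phi(x^k)-\Phi(x^{k+1})\ge\gamma\|\Delta^k\|_k^2 .
\end{equation}

\emph{Damped variant.} For $k\ge1$, the same block estimates and the definition of $U^{k+1}$ show that $\Psi$ falls by at least $\gamma(|\Delta^k|^2+|U^{k+1}-U^k|^2)$. Since $\Psi\ge\Phi$, these squares are summable and $x$ stays in a compact set. There, $\nabla L=-W^{-\top}$ and $\nabla S$ are Lipschitz. Let $W^{k,c}$ be the matrix just after row $c$ is updated. The optimality conditions give an element of $\partial\Psi(x^{k+1},U^{k+1})$ with components
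\begin{align*}
U_{cj}:\quad&(U^k_{cj}-U^{k+1}_{cj})/\etaa+\big((r_{cj}^{k+1})^2-(r_{cj}^k)^2\big)/(2n),\\
\theta:\quad&\nabla_\theta S(x^{k+1})-\nabla_\theta S(x^k)-\Delta_\theta^k/\etap,\\
w_c:\quad&\nabla_{w_c}L(W^{k+1})-\nabla_{w_c}L(W^{k,c})+\nabla_{w_c}S(x^{k+1})-\nabla_{w_c}S(W^k,\theta^{k+1})-\Delta_c^k/\etau .
\end{align*}
Each is $O(|\Delta^k|+|U^{k+1}-U^k|)$.
\end{proof}

\section{Convergence to a Stationary Point}\label{app:stat}

We use the following facts about definable objects \citep{dries}. A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. A definable set of positive measure has interior. A definable family of nonempty sets over an open set has a $C^1$ selection over a smaller open set. Dimension does not increase under projection, and is at most the dimension of the base plus the largest dimension of a fiber.

We also use the KL inequality \citep{bolte,attouch}. Let $F$ be proper, lower semicontinuous and definable, let $\mathcal B$ be bounded, and let $F^\star\in\R$. There are $\epsilon>0$ and a continuous concave $\varphi:[0,\epsilon)\to[0,\infty)$, which is $C^1$ with $\varphi'>0$ on $(0,\epsilon)$, such that
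\begin{equation}\label{eq:KL}
\varphi'(F(y)-F^\star)\,|\zeta|\ge1\qquad\text{if }y\in\mathcal B,\ \ 0<F(y)-F^\star<\epsilon,\ \ \zeta\in\partial F(y).
\end{equation}

\subsection{Finite Length}

With divergent weights, the steps do not control the subgradients of $\Phi$. They do control those of a lifted function.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
An output with infinite weight stays zero. So $\cA(x^k)$ is non-decreasing and eventually equals a fixed set $\cA$, with subspace $\cV$. Consider only such $k$. Then $x^k\in\cV$, and $\Phi=\Phi_\cA$ on $\cV$. Test the block optimality conditions against $h\in\cV$. Since $\nabla L$ and $\nabla S$ are Lipschitz on the sublevel set,
\[
\nabla\Phi_\cA(x^k)\cdot h+\frac1n\sum_{(c,j)\notin\cA}u(r_{cj}^k)\,r_{cj}(\Delta^k)\,r_{cj}(h)=O(|\Delta^k|\,|h|).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:relerr}
|\nabla\Phi_\cA(x^k)\cdot h|\le K\|\Delta^k\|_k\|h\|_k\qquad(h\in\cV).
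\end{equation}

Let $\iota(x)=x$ if $u(0)<\infty$. Otherwise let $\iota(x)=\big(x,(|r_{cj}(x)|^{p/2})_{(c,j)\notin\cA}\big)$. Setting $s=0$ in \eqref{eq:major} gives $u(r)\le2g(r)/r^2\le K|r|^{p-2}$ for bounded $r\ne0$. In both cases, $\iota$ is $C^1$ near $x^k$ and
\begin{equation}\label{eq:lift}
|D\iota(x^k)h|\ge\gamma\|h\|_k\qquad(h\in\cV).
\end{equation}
Define $F(\iota(x))=\Phi(x)$ for $x\in\cV\cap\cX$, and $F=+\infty$ elsewhere. This function is definable. Its sublevel sets are compact, so it is lower semicontinuous.

Let $\zeta^k$ be the vector in $D\iota(x^k)\cV$ satisfying $\zeta^k\cdot D\iota(x^k)h=\nabla\Phi_\cA(x^k)\cdot h$ for all $h\in\cV$. By \eqref{eq:relerr} and \eqref{eq:lift}, $|\zeta^k|\le K\|\Delta^k\|_k$. As $x\to x^k$ in $\cV$,
\[
\Phi(x)-\Phi(x^k)-\zeta^k\cdot(\iota(x)-\iota(x^k))=o(|x-x^k|).
\]
Since $|x-x^k|\le|\iota(x)-\iota(x^k)|$, we have $\zeta^k\in\partial F(\iota(x^k))$.

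Put $\epsilon_k=\Phi(x^k)-\lim_l\Phi(x^l)$. If some $\epsilon_k$ is zero, the sequence is eventually constant by \eqref{eq:decrease}. Otherwise, concavity, \eqref{eq:decrease} and \eqref{eq:KL} give, for large $k$,
\[
\varphi(\epsilon_k)-\varphi(\epsilon_{k+1})\ge\gamma\,\varphi'(\epsilon_k)\|\Delta^k\|_k^2\ge(\gamma/K)\|\Delta^k\|_k .
\]
Hence $\sum_k\|\Delta^k\|_k<\infty$, and $x^k$ converges within the compact sublevel set.

If the weights are bounded, then $\cA=\emptyset$, the function $\Phi$ is $C^1$ near $x^\star$, and $\|h\|_k\le K|h|$. Now \eqref{eq:relerr} gives $|\nabla\Phi(x^k)|\le K\|\Delta^k\|_k$, which proves the remaining claims.
\end{proof}

\subsection{Preimages of Null Sets}

From here until the end of Appendix~\ref{app:min}, the losses are $C^2$ and the data are in general position.

\begin{lemma}\label{lem:null}
The preimage under $\cT$ of a Lebesgue-null set is null.
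\end{lemma}

\begin{proof}
By the inverse function theorem and a countable covering, it suffices to show that each $\cT_c$ is $C^1$ with invertible Jacobian on an open set of full measure. For $\cT_0$, this follows from $\etap L_{\rm p}<1$.

Let $c\ge1$. Outside a finite set containing $0$, the weight $u$ is $C^1$ with $ru'(r)\le0$. If $\etau=\infty$, then $u$ is strictly decreasing, and we enlarge the finite set so that the inequality is strict. Restrict attention to the open set of full measure where no output of row $c$ lies in this finite set.

Fix $w=w_c$ and $\theta$. This fixes $D=A_c+I/\etau\succ0$ and $b=\nabla_{w_c}S-w/\etau$. The other rows enter only through $a=a_c$, which lies in the affine hyperplane $\Pi=\{a:a\cdot w=1\}$. The new row is the unique solution of
\begin{equation}\label{eq:row}
Dw^++b=\frac a{a\cdot w^+},\qquad a\cdot w^+>0 .
\end{equation}
By the implicit function theorem, $w^+$ is $C^1$ in $x$ and analytic in $a\in\Pi$. Moving $w$ with the other rows fixed only rescales $a$, which leaves the right side of \eqref{eq:row} unchanged. Thus
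\[
\frac{\partial w^+}{\partial w}=\Big(D+\frac{aa^\top}{(a\cdot w^+)^2}\Big)^{-1}E(a),\qquad
E(a)=\frac I\etau-\nabla^2_{w_c}S-\frac1n\sum_ju'(r_{cj})\,(w^+\cdot z_j)\,z_jz_j^\top .
\]
Since $\cT_c$ changes only row $c$, its Jacobian is invertible exactly when $E(a)$ is.

The matrix $E(a)$ can be indefinite when outputs change sign. We find one $a$ for which none does. Let $t>0$ solve $t^2w^\top Dw+t\,b\cdot w=1$, and take $a=t(tDw+b)$. Then $a\in\Pi$, and $w^+=tw$ solves \eqref{eq:row}. For this $a$,
\[
E(a)=\frac I\etau-\nabla^2_{w_c}S-\frac tn\sum_jr_{cj}u'(r_{cj})\,z_jz_j^\top\succ0 .
\]
So the analytic function $\det E$ is not identically zero on $\Pi$, and its zero set is null in $\Pi$.

Finally, the map from the other rows to $a\in\Pi$ is a submersion. Indeed, $\dot a=-W^{-1}\dot Wa$, and $\dot Wa$ ranges over all vectors whose $c$-th entry is zero. Hence $E(a)$ is invertible for almost every choice of the other rows. Fubini's theorem completes the proof.
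\end{proof}

\begin{proof}[Proof of stationarity in Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:null}, for almost every start no iterate has a zero output. Fix such a start. Let $\cA=\cA(x^\star)$, and put $\xi^k_{cj}=u(r^k_{cj})r^{k+1}_{cj}$ on $\cA$. The weights outside $\cA$ are bounded, so the optimality conditions give
\[
\nabla\Phi_\cA(x^k)+\frac1n\sum_\cA\xi_{cj}^ke_{cj}=O(|\Delta^k|).
\]
By linear independence, $\xi^k$ converges to a solution $\xi$ of the equation in \eqref{eq:stat}. Moreover,
\[
|r^{k+1}_{cj}|/|r^k_{cj}|=|\xi^k_{cj}|/g'(|r^k_{cj}|).
\]
If $|\xi_{cj}|>\kappa$, this ratio eventually exceeds one, which contradicts $r_{cj}^k\to0$.
\end{proof}

\section{Convergence to a Local Minimizer}\label{app:min}

\subsection{Local Dynamics}

Although $\cT$ need not be differentiable at a stationary point, one iteration sends nearby points into a cone on which it is nearly linear.

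\begin{lemma}\label{lem:local}
Let $x^\star$ be regular and stationary, with associated $\cA,\cV,\xi,H$. Put $\cC=\{x:\xi_{cj}r_{cj}(x)\ge0\text{ on }\cA\}$, and $q(h)=h^\top Hh$ on $\cV$. Then $\cT(x^\star)=x^\star$, and there is a linear map $J$ with these properties.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$, there is an open ball $B$ about $x^\star$ such that $\cT(B)\subset\cC$ and $\cT-J$ is $\epsilon$-Lipschitz on $B\cap\cC$.
\item[(ii)] $r_{cj}(Jh)=(|\xi_{cj}|/\kappa)\,r_{cj}(h)$ for $(c,j)\in\cA$. In particular, $J\cV\subset\cV$.
\item[(iii)] $q(Jh)\le q(h)-\gamma|Hh|^2$ for all $h\in\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cA_c=\{j:(c,j)\in\cA\}$, and let $\cV_c$ be the orthogonal complement of $\{z_j:j\in\cA_c\}$. For parameters $(x,t)$ with $t\in\R^\cA$, consider the system in $(w,\zeta)$
\begin{equation}\label{eq:kkt}
G_c(w,x)+\frac1n\sum_{j\in\cA_c}\zeta_{cj}z_j=0,\qquad w\cdot z_j=t_{cj}\zeta_{cj}\quad(j\in\cA_c),
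\end{equation}
where
\[
G_c(w,x)=-\frac{a_c}{a_c\cdot w}+\frac1n\sum_{j\notin\cA_c}u(r_{cj}(x))(w\cdot z_j)z_j+\nabla_{w_c}S(x)+\frac{w-w_c}\etau .
\]
Let $\rho=1/u$. When $t_{cj}=\rho(r_{cj}(x))$, these are the optimality conditions for \eqref{eq:Q}, including the case of infinite weights.

At $(x^\star,0)$, the system is solved by $w=w_c^\star$ and $\zeta_{cj}=\xi_{cj}$. There,
\[
P_c:=\partial_wG_c=a_ca_c^\top+\frac1n\sum_{j\notin\cA_c}u(r_{cj})z_jz_j^\top+\frac I\etau
\]
is positive definite on $\cV_c$, and the $z_j$ with $j\in\cA_c$ are independent. So the Jacobian of \eqref{eq:kkt} in $(w,\zeta)$ is invertible, and the system has a local $C^1$ solution. The outputs of row $c$ do not change during the other block updates. Composing the blocks therefore gives a map $\Gamma$, of class $C^1$ near $(x^\star,0)$, with $\Gamma(x^\star,0)=x^\star$ and
\begin{equation}\label{eq:Gamma}
\cT(x)=\Gamma\big(x,(\rho(r_{cj}(x)))_\cA\big),\qquad r_{cj}(\Gamma(x,t))=t_{cj}\zeta_{cj}(x,t),\qquad\zeta(x^\star,0)=\xi .
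\end{equation}
If $\xi_{cj}=0$, the derivative of \eqref{eq:kkt} in $t_{cj}$ vanishes at the base point, and so does $\partial_{t_{cj}}\Gamma$. With all derivatives taken at $(x^\star,0)$, define
\[
Jh=\partial_x\Gamma\,h+\sum_\cA\frac{\sgn\xi_{cj}}\kappa\,r_{cj}(h)\,\partial_{t_{cj}}\Gamma .
\]
Differentiating the second identity in \eqref{eq:Gamma} gives (ii). That identity also gives $\cT(B)\subset\cC$ for small $B$.

If $\cA\ne\emptyset$, then $\rho(r)/r=1/g'(r)\to1/\kappa<\infty$ as $r\downarrow0$. By definability, $\rho'$ has a limit at $0+$, and the mean value theorem identifies it as $1/\kappa$. So $\rho(r)-|r|/\kappa$ has arbitrarily small Lipschitz constant near zero. On $\cC$ we have $|r_{cj}|=\sgn(\xi_{cj})r_{cj}$ whenever $\xi_{cj}\neq0$, and the other indices do not contribute to the derivative of $\Gamma$. Since $\Gamma$ is $C^1$, this proves (i).

For (iii), treat $\theta$ as block $0$, with $P_0=I/\etap$, and restrict each quadratic form $P_c$ to $\cV_c$. The identity $G_c(w_c,x)=\nabla_{w_c}\Phi_\cA(x)$ holds near $x^\star$. Linearizing \eqref{eq:kkt} at $t=0$ then shows that $J$ acts on $\cV$ by the successive block steps
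\[
h_c\leftarrow h_c-\delta_c,\qquad\delta_c=P_c^{-1}(Hh)_c,\qquad c=0,\dots,C,
\]
each using the current $h$. Since $g''=u+ru'\le u$, Assumption~\ref{a:S} gives $H_{cc}\preceq P_c$. Step $c$ therefore lowers $q$ by $\delta_c^\top(2P_c-H_{cc})\delta_c\ge\gamma|\delta_c|^2$. For the initial $h$ we have $(Hh)_c=P_c\delta_c+\sum_{l<c}H_{cl}\delta_l$, so $|Hh|^2\le K\sum_c|\delta_c|^2$. This proves (iii).
\end{proof}

\begin{proof}[Proof of saddle avoidance in Theorem~\ref{thm:main}(b)]
Let $x^\star$ be a strict saddle, and choose $h\in\cV$ with $q(h)<0$. If $\nu$ is the least modulus of a nonzero eigenvalue of $H$, then $|Hv|^2\ge\nu|q(v)|$ on $\cV$. Lemma~\ref{lem:local}(iii) gives $q(J^kh)\le(1+\gamma\nu)^kq(h)$. Hence $J$ has spectral radius greater than one.

Split the space as $E_+\oplus E_-$, according to the eigenvalues of modulus $>1$ and $\le1$. Choose $\alpha>\alpha'>1$ and norms in which $J$ expands $E_+$ by at least $\alpha$ and has norm at most $\alpha'$ on $E_-$. Use the maximum of the two norms on the sum. Take $B$ so small that Lemma~\ref{lem:local}(i) holds in this norm with $\epsilon<(\alpha-\alpha')/2$.

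Let $\mathcal N$ be the set of points whose whole orbit lies in $B\cap\cC$. Suppose two distinct points of $\mathcal N$ differ by $h_++h_-$ with $\|h_+\|\ge\|h_-\|$. Their images satisfy the same inequality, and $\|h_+\|$ grows by a factor of at least $\alpha-\epsilon>1$. Iterating contradicts the boundedness of $B$. So $\mathcal N$ is a Lipschitz graph over a subset of the proper subspace $E_-$, and is null.

Countably many such balls cover all strict saddles. An orbit converging to a strict saddle eventually stays in one of them, and hence enters the corresponding $\mathcal N$. By Lemma~\ref{lem:null}, the starts of such orbits form a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Since $H\succ0$, Lemma~\ref{lem:local}(iii) shows that $J$ contracts the norm $\sqrt q$ on $\cV$. By (ii), its eigenvalues on the quotient by $\cV$ are $|\xi_{cj}|/\kappa<1$. Thus $J$ is a contraction in some norm. The iterates eventually lie in $B\cap\cC$, so (i) gives linear convergence.

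Let $h^\perp$ be the component of $h$ orthogonal to $\cV$, and put $\widetilde\Phi=\Phi_\cA+\frac1n\sum_\cA\xi_{cj}r_{cj}$. At $x^\star$, this function has zero gradient and a Hessian that is positive definite on $\cV$. For small $h$, therefore, $\widetilde\Phi(x^\star+h)-\Phi(x^\star)\ge\gamma|h|^2-K|h^\perp|^2$. Because $|\xi_{cj}|<\kappa$,
\[
(\Phi-\widetilde\Phi)(x^\star+h)=\frac1n\sum_\cA\big[g(r_{cj}(h))-\xi_{cj}r_{cj}(h)\big]\ge\gamma|h^\perp| .
\]
Adding the two bounds gives $\Phi(x^\star+h)\ge\Phi(x^\star)+\gamma|h|^2$ for small $h$.
\end{proof}

\subsection{Genericity}

Let $\Phi^{\rm u}(W)=L(W)+\frac1n\sum_{c,j}g(w_c\cdot z_j)$ be the unsupervised objective.

\begin{lemma}\label{lem:generic}
For $g$ and $n$ as in Theorem~\ref{thm:generic}(i), and almost every data set, every second-order stationary point of $\Phi^{\rm u}$ is a nondegenerate minimizer. For the Laplace likelihood, each of its rows annihilates exactly $C-1$ samples.
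\end{lemma}

\begin{proof}
\emph{Laplace likelihood.} The set of exceptional data is definable, hence measurable. By polar coordinates in each sample and Fubini's theorem, it suffices to fix data in general position and prove the claim for $(t_jz_j)_j$, for almost every $t\in(0,\infty)^n$. Fix also one of the finitely many sign patterns $\sigma_{cj}=\sgn(w_c\cdot z_j)$. It determines $\cA$ and $\cV=\prod_c\cV_c$. A stationary point with this pattern satisfies
\begin{equation}\label{eq:face}
DL(W)[h]+\frac1n\sum_{c,j}t_j\sigma_{cj}\,h_c\cdot z_j=0\qquad(h\in\cV),
\end{equation}
and its Hessian form is $q(h)=\operatorname{tr}((W^{-1}h)^2)$.

First let $\dim\cV_c\ge2$ for some $c$. Suppose that second-order stationary points with this pattern exist for a set of $t$ of positive measure. Then there is a $C^1$ selection $W(t)\in\cV$ of them on an open set. At one such $t$, choose a nonzero $h\in\cV$, supported on row $c$, with $a_c\cdot h_c=0$. Then $q(h)=(a_c\cdot h_c)^2=0$, and $H\succeq0$ implies $Hh=0$. Differentiate \eqref{eq:face} in $t_j$, keeping $h$ fixed. The term containing $\partial_{t_j}W\in\cV$ vanishes, leaving $\sigma_{cj}\,h_c\cdot z_j=0$ for every $j$. We also have $h_c\cdot z_j=0$ when $\sigma_{cj}=0$. As the samples span, $h=0$, a contradiction.

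It remains to consider patterns for which every $\cV_c$ is a line. Then each $h\in\cV$ has the form $\operatorname{diag}(s)W$, and $q(h)=|s|^2$, so $H\succ0$. Stationarity of row $c$ reads
\[
na_c-\sum_{j\in\cA_c}t_j\xi_{cj}z_j=\sum_{j\notin\cA_c}t_j\sigma_{cj}z_j .
\]
The line spanned by $a_c$ is determined by the pattern, since it is orthogonal to the other rows. Also $a_c\cdot w_c=1$, so $a_c$ and $(z_j)_{j\in\cA_c}$ form a basis. Hence, for $j\in\cA_c$, the number $t_j\xi_{cj}$ is a fixed linear function of $(t_i)_{i\notin\cA_c}$. The equality $|\xi_{cj}|=1$ confines $t$ to two hyperplanes.

\emph{Analytic likelihood.} For a matrix $\Lambda\ne0$, put $P_\Lambda(y)=\sum_{c,l}\Lambda_{cl}\,g'(y_c)y_l$. This function is not constant. Otherwise it would vanish identically. Restricting to the axes would give $\Lambda_{cc}=0$. Restricting to coordinate planes would give $\Lambda_{cl}u(s)+\Lambda_{lc}u(t)=0$ for all $s,t\ne0$, which forces $\Lambda=0$ because $u$ is not constant. By analyticity, the critical set of $P_\Lambda$ therefore has dimension at most $C-1$.

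Suppose that stationary points with singular Hessian exist for a set of data $z$ of positive measure. Take a $C^1$ selection $W(z)$ of them on an open set. At any $z$ in this set, choose a kernel vector $h=\Lambda W(z)$ with $|\Lambda|=1$. Differentiating the identity $D\Phi^{\rm u}(W(z);z)[h]=0$ in $z_j$, with $h$ fixed, gives $\nabla P_\Lambda(Wz_j)=0$ for every $j$. The definable set of triples $(W,\Lambda,z)$ with this property has dimension at most $2C^2-1+n(C-1)<nC$. Its projection cannot contain an open set of data, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(i) Fix data as in Lemma~\ref{lem:generic}. For $\lambda\le1$ and $x^0\in\mathcal K$, the bound \eqref{eq:coercive} places all limits in one compact subset of $\cX$. Every point is regular. By Theorem~\ref{thm:main}, it suffices to show that, for small $\lambda$, each second-order stationary point in that compact set is a nondegenerate minimizer.

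If not, there are counterexamples $x_i\to\bar x$ with $\lambda_i\to0$. In the analytic case, gradients and Hessians converge, so $\bar x$ is second-order stationary for $\Phi^{\rm u}+\frac\mu2|\theta|^2$. Its Hessian is positive definite by Lemma~\ref{lem:generic}. The same then holds at $x_i$ for large $i$, a contradiction.

In the Laplace case, extend the multipliers of $x_i$ by $\xi_{cj}=\sgn r_{cj}(x_i)$ outside $\cA(x_i)$, and pass to a convergent subsequence. The limit shows that $\bar x$ is stationary for $\lambda=0$. For large $i$ we have $\cA(x_i)\subset\cA(\bar x)$, hence $\cV(\bar x)\subset\cV(x_i)$. The Hessians of $L+S$ converge, so $\bar x$ is second-order stationary, and thus a nondegenerate minimizer. Its multipliers have modulus below one. For large $i$, this forces $\cA(x_i)=\cA(\bar x)$, with multipliers of modulus below one and a positive definite restricted Hessian. This is again a contradiction.

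(ii) These likelihoods satisfy $g(r)\ge|r|-1$, so sublevel sets remain compact for small $v$. Apart from compactness, the proof of Theorem~\ref{thm:main} uses only the smoothness and definability of $S$, and the fact that $\nabla_{w_c}S$ depends on $(w_c,\theta)$ alone. It therefore applies after the perturbation.

For Huber, the locally Lipschitz map $\nabla\Phi$ sends the null set of non-regular points to a null set. Exclude those $v$. Next, for each possible $\cA$, consider the map
\[
(x,\xi)\mapsto\nabla\Phi_\cA(x)+\frac1n\sum_\cA\xi_{cj}e_{cj},\qquad x\text{ regular},\ \ \cA(x)=\cA,\ \ \xi\in\R^\cA,
\]
formed from the unperturbed objective. It is a $C^1$ map between manifolds of equal dimension, and its derivative is invertible exactly when $H$ is. Its critical values are null by Sard's theorem, and so are the images of the hypersurfaces $|\xi_{cj}|=\kappa$. For every remaining $v$, each stationary point is a strict saddle or a nondegenerate minimizer. Apply Theorem~\ref{thm:main}.
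\end{proof}

\section{The Stochastic Variant}\label{app:sto}

Near singular matrices, $\nabla L$ is not Lipschitz, but it is large enough to dominate the noise. We treat that region separately.

\begin{proof}[Proof of Theorem~\ref{thm:sto}]
If $\bar\eta\mu\le1$, weight decay and the bound on $\nabla_\theta\ell_m$ keep $\theta$ in a fixed ball. For $\theta$ in this ball and all $W$, the function $R=\Phi-L$ has a bounded Lipschitz gradient. The same holds for the mini-batch estimates of $\nabla R$. The estimates $\widehat A_c$ are bounded and positive semidefinite.

Consider one iteration $x^+=x+\Delta$ with step $\eta$. Let $\varepsilon$ be the error of the mini-batch estimate of $\nabla R(x)$. It has conditional mean zero, and $|\varepsilon|\le\sigma$ for a constant $\sigma$. Let $W^{(c)}$ be the matrix just after row $c$ is updated, and let $\alpha_c=(W^{(c)})^{-1}e_c$. Stack these vectors into $\alpha$, with zero $\theta$ block, and put $\omega=\nabla R(x)-\alpha$. The row optimality conditions are
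\[
(I+\eta\widehat A_c)\Delta_c=-\eta\big(\omega_c+\varepsilon_c+O(\eta)\big),
\]
where $O(\eta)$ accounts for the earlier update of $\theta$. Hence $\Delta=-\eta(\omega+\varepsilon)+O(\eta^2(1+|\omega|))$. Convexity of $-\log$ in each row step gives $L(W^+)-L(W)\le-\alpha\cdot\Delta$. For small $\bar\eta$, it follows that
\begin{equation}\label{eq:sto}
\Phi(x^+)-\Phi(x)\le\omega\cdot\Delta+K|\Delta|^2\le-\tfrac\eta2|\omega|^2-\eta\,\omega\cdot\varepsilon+K\eta^2 .
\end{equation}

If $|\omega|<4\sigma+2$, then $\alpha$ is bounded and $\Delta=O(\eta)$. The identities $W^{(c)}\alpha_c=e_c$ then give $W[\alpha_1,\dots,\alpha_C]=I+O(\eta)$. For small $\bar\eta$, this implies $|W^{-1}|\le b$, for a constant $b$ independent of $\eta$. Consequently, when $|W^{-1}|>b$, every mini-batch has $|\omega|\ge4\sigma+2$, and the right side of \eqref{eq:sto} is at most $-\eta+K\eta^2$.

Now let $|W^{-1}|\le b$. The sampled row objective $\widehat Q_c$ is $\eta^{-1}$-strongly convex, so $|\Delta_c|\le\eta|\nabla\widehat Q_c(w_c)|$. After reducing $\bar\eta$, induction on $c$ shows that all intermediate inverses have norm at most $2b$ and that $\Delta=O(\eta)$. Hence $\omega=\nabla\Phi(x)+O(\eta)$, with $\nabla\Phi(x)$ bounded. Taking conditional expectations in \eqref{eq:sto}, we obtain in both regions
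\[
\E[\Phi(x^{k+1})\mid x^0,\dots,x^k]\le\Phi(x^k)-\tfrac{\eta_k}2\min\{1,|\nabla\Phi(x^k)|^2\}+K\eta_k^2 .
\]
Summing proves the stated bound.

If $\sum\eta_k^2<\infty$, then $\Phi(x^k)-\min\Phi+K\sum_{l\ge k}\eta_l^2$ is a non-negative supermartingale. Almost surely it converges, so the iterates lie in a compact sublevel set. On that set $\nabla\Phi$ is bounded and Lipschitz, and the induction above gives $|\Delta^k|=O(\eta_k)$ for large $k$. The stated bound also gives $\sum\eta_k|\nabla\Phi(x^k)|^2<\infty$ almost surely. Since $\sum\eta_k=\infty$, we have $\liminf|\nabla\Phi(x^k)|=0$. Finally, $|\nabla\Phi(x^k)|$ changes by $O(\eta_k)$ per step. Each sufficiently late passage from below $\epsilon$ to above $2\epsilon$ therefore contributes at least a fixed positive amount to the convergent series. There are finitely many such passages for each $\epsilon>0$, so $\nabla\Phi(x^k)\to0$.
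\end{proof}

\end{document}
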